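# On the Regret Lower Bound for Representation Learning in Contextual Linear Bandits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit learner that receives several candidate feature maps must find good arms without knowing which map describes the rewards. Tirinzoni, Pirotta and Lazaric (2023) stated an explicit instance-dependent regret lower bound for this problem. Their derivation imports a lower bound for Markov decision processes, then solves a constrained least-squares problem by Lagrange duality and a singular value decomposition. We give a self-contained proof of about one page that needs none of these tools. We also show that the bound, read literally, is false on some degenerate problems. Our argument gives the optimal constant for every set of representations, so it proves the stated bound on every problem where that bound is true.

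## 1 Introduction

In a contextual linear bandit, mean rewards are linear in known features of the context and the arm. *Representation learning* replaces the known features by a set $\Phi$ of candidates, at least one of which is correct. The main theorem of Tirinzoni, Pirotta and Lazaric (2023, Theorem 1), henceforth TPL, states that every uniformly good strategy has asymptotic regret at least $\mathcal C(f^\star,\mathcal F_\Phi)\log T$. The constant is the value of a program whose constraints are in closed form.

Bounds of this kind originate with Lai and Robbins (1985) and Graves and Lai (1997). Combes et al. (2017) and Ok et al. (2018) give versions for general structures, with one constraint per confusing model. For a single representation, Lattimore and Szepesvári (2017) obtain explicit constraints by studying cluster points of normalized inverse design matrices, and Hao et al. (2020) treat contexts. Balsubramani (2026) rederives the structured and linear bounds in a common framework. For a set of possibly misspecified representations, the only derivation we know is that of TPL, which combines the theorem of Ok et al. with a long duality computation.

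This leads to the question:

> *How much machinery does the lower bound for representation learning need?*

We answer it as follows. **(1)** We prove the bound from one change of measure, one explicit parameter vector and one limit. No optimization problem is solved, no concentration inequality is used, and no earlier lower bound is invoked. **(2)** We show that the statement of TPL needs a correction in two degenerate situations: when a misspecified representation forces two arms to tie, and when the function class is not closed. **(3)** We show that our constant is optimal for every $\Phi$, so the correction discards no valid case of the original theorem.

The whole proof of the lower bound is in Appendix A. Appendix B serves only to establish (2) and (3).

## 2 Preliminaries

The context set $\mathcal X$ and the arm set $\mathcal A$ are finite. In round $t$, a context $x_t$ is drawn independently from a distribution $\rho$ of full support. The learner picks an arm $a_t$ and observes $r_t=f^\star(x_t,a_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Each context $x$ has a unique optimal arm $\pi^\star(x)$ under $f^\star$.

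A representation is a map $\phi:\mathcal X\times\mathcal A\to\mathbb R^{d_\phi}$. We view reward functions as vectors indexed by context-arm pairs, and write $F_\phi$ for the matrix with rows $\phi(x,a)^\top$. A set $\Phi$ of representations, of any cardinality, defines the class $\mathcal F_\Phi:=\{F_\phi\theta:\phi\in\Phi,\ \theta\in\mathbb R^{d_\phi}\}$.

**Assumption 1 (Realizability).** $f^\star\in\mathcal F_\Phi$.

**Learning problem.** A strategy chooses $a_t=\mathfrak A_t(H_{t-1},x_t)$, where $H_{t-1}$ is the history and $\mathfrak A_t$ is measurable. Its expected regret on a reward function $g$ is
$$\bar R_T(g):=\mathbb E_g\sum_{t=1}^T\Big(\max_a g(x_t,a)-g(x_t,a_t)\Big).$$
It is *uniformly good* on $\mathcal F$ if $\bar R_T(g)=o(T^\alpha)$ for all $g\in\mathcal F$ and all $\alpha>0$.

**Notation.** Let $\mathcal S:=\{(x,a):a\ne\pi^\star(x)\}$ be the set of sub-optimal pairs, and let $\eta^\star$ be the indicator of the optimal pairs. For $p=(x,a)\in\mathcal S$, set
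$$\delta_p(g):=g(x,\pi^\star(x))-g(x,a),\qquad \Delta(p):=\delta_p(f^\star)>0.$$
The map $\delta_p$ is linear. We call $g$ a *match* if it equals $f^\star$ on all optimal pairs.

An allocation is a map $\eta:\mathcal X\times\mathcal A\to[0,\infty)$. Its *cost* is $\sum_{p\in\mathcal S}\eta(p)\Delta(p)$. We write $D_\eta:=\operatorname{diag}(\eta)$ and $\|h\|_\eta^2:=h^\top D_\eta h$. The allocation $n_T$ gives the expected number of plays of each pair in the first $T$ rounds under $f^\star$.

Given $\eta$, $\phi$ and $p=(x,a)\in\mathcal S$, abbreviate
$$V:=F_\phi^\top D_\eta F_\phi,\qquad \hat\theta:=V^\dagger F_\phi^\top D_\eta f^\star,\qquad z:=\phi(x,\pi^\star(x))-\phi(x,a),$$
where $V^\dagger$ is the pseudo-inverse. Thus $\delta_p(F_\phi\theta)=z^\top\theta$.

## 3 Instance-dependent Regret Lower Bound

The constraint function of TPL is
$$Q_\eta(\phi,p):=\|f^\star-F_\phi\hat\theta\|_\eta^2+c,\qquad 
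c:=\begin{cases}\dfrac{(z^\top\hat\theta)^2}{z^\top V^\dagger z}&\text{if } z^\top\hat\theta>0\text{ and }z\in\operatorname{Im}V,\\[2mm]0&\text{otherwise.}\end{cases}$$
Their complexity $\mathcal C=\mathcal C(f^\star,\mathcal F_\Phi)$ is the infimum of the cost of $\eta$ subject to
$$Q_\eta(\phi,p)\ge2\qquad\text{for all }\phi\in\Phi,\ p\in\mathcal S.\tag{1}$$
To cover every $\Phi$, we must single out one degenerate configuration.

**Definition 1 (Tie).** A representation $\phi$ is *tied at* $p\in\mathcal S$ if $\mathcal F_{\{\phi\}}$ contains a match and every match $g\in\mathcal F_{\{\phi\}}$ has $\delta_p(g)=0$.

Let $\mathcal C_0$ be the infimum of the cost of $\eta$ subject to
$$\sup_{M\ge0}Q_{\eta+M\eta^\star}(\phi,p)\ge2\qquad\text{for all }\phi\in\Phi,\ p\in\mathcal S\text{ with }\phi\text{ not tied at }p.\tag{2}$$
Compared with (1), tied constraints are dropped, and the cost-free weight on optimal pairs may be infinite. In particular $\mathcal C_0\le\mathcal C$.

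**Theorem 1.** *Let $\mathfrak A$ be uniformly good on $\mathcal F_\Phi$, and let $L:=\liminf_{T\to\infty}\bar R_T(f^\star)/\log T$.*

*(i) For every $\Phi$, we have $L\ge\mathcal C_0$.*

*(ii) If $\mathcal F_\Phi$ is closed and no representation is tied at any pair, then $L\ge\mathcal C$.*

The class $\mathcal F_\Phi$ is closed whenever $\Phi$ is finite. A realizable representation is never tied, because $f^\star$ is a match. Neither is a representation that cannot fit $f^\star$ on the optimal pairs. TPL assert $L\ge\mathcal C$ without the two conditions in (ii), and Section 4 shows that neither can be omitted.

The proof (see Appendix A) rests on two simplifications. First, TPL compute the minimum of the weighted error over a half-space, whereas a lower bound only needs *one* point of the half-space whose error equals $Q_\eta(\phi,p)$. Such a point can be written down, whatever the rank of $V$. Second, we take limits of reward vectors rather than of parameters or matrices, after adding $\varepsilon$ to every weight. This single perturbation supplies both the compactness and the strict inequality that finish the argument.

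The individual tools are classical. The change of measure uses the inequality of Bretagnolle and Huber (1979), as in Lattimore and Szepesvári (2017), and we include its usual proof (Tsybakov, 2009, Chapter 2). Testing with a fraction of rounds follows Garivier et al. (2019). Moving a parameter along $V^{-1}z$ is standard in linear bandits (Soare et al., 2014). The limit adapts the convergence proof of the quadratic penalty method (Nocedal and Wright, 2006, Chapter 17). For one representation with a compact parameter set, Tirinzoni et al. (2020, Lemma 1) give a related estimate of the effect of bounded weights. The formula for $Q_\eta$ is due to TPL.

### 3.1 The Constant Cannot Be Improved

The constant $\mathcal C_0$ is an explicit form of the Graves–Lai constant of $\mathcal F_\Phi$. It is optimal without any regularity assumption.

**Proposition 1.** *For every problem $(f^\star,\mathcal F_\Phi)$ and every $\varepsilon>0$, some strategy that is uniformly good on $\mathcal F_\Phi$ satisfies $\limsup_{T}\bar R_T(f^\star)/\log T\le\mathcal C_0+\varepsilon$.*

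The strategy (see Appendix B.1) depends on $f^\star$, which is enough to rule out a larger lower bound at $f^\star$. It follows the pattern of testing and falling back on UCB used by Lattimore and Szepesvári (2017) and Dong and Ma (2022), with a test in the style of Robbins (1970). Since $\mathcal C_0\le\mathcal C$, we obtain the following.

**Corollary 1.** *On a given problem, the inequality $L\ge\mathcal C$ of TPL holds for all uniformly good strategies if and only if $\mathcal C=\mathcal C_0$. Whenever it holds, it is therefore exactly Theorem 1(i).*

## 4 Degenerate Representation Structures

The theorem of Ok et al. (2018) constrains only the matches for which $\pi^\star$ is not optimal. TPL restate it with finite allocations and a constraint for every model in which $\pi^\star$ is not optimal, and then replace strict inequalities by weak ones. These changes can increase the value of the program. Related degeneracies have been noticed in other models. Komiyama et al. (2015, Appendix A) exclude an analogue of ties in partial monitoring, and Dong and Ma (2022) observe that finite and infinite weights can give different values.

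### 4.1 A tie can invalidate the stated bound

**Proposition 2.** *Take one context, two arms, $f^\star=(1,0)$, and the two one-dimensional representations $\phi^\star=(1,0)$ and $\phi=(1,1)$. Then $\mathcal C\ge2$, yet some uniformly good strategy has bounded regret on $f^\star$.*

Here (1) forces the learner to rule out $\phi$. The learner has no reason to do so, since both arms are optimal under every model that $\phi$ represents.

### 4.2 A class that is not closed can invalidate the stated bound

**Proposition 3.** *Take two contexts and two arms, and list values context by context. Let $f^\star=(1,0;1,0)$. Let $\Phi$ consist of the one-dimensional representations $\phi^\star=f^\star$ and $\phi_k=(1,2;1+1/k,0)$ for $k\ge1$. Then there are no ties, $\mathcal C\ge1/2$, and $\mathcal C_0=0$.*

Optimal play eventually refutes each $\phi_k$, but no finite weight on the optimal pairs refutes all of them at once. By Corollary 1, the inequality $L\ge\mathcal C$ fails for some uniformly good strategy.

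## 5 Discussion

The explicit lower bound for representation learning follows directly from a two-point test, once each constraint is recognized as the error of a concrete reward function. The same argument shows how to state the bound for an arbitrary set of representations. Proposition 1 treats one instance at a time. We have not addressed whether, for every $\Phi$, a single strategy attains $\mathcal C_0$ at all instances simultaneously.

## References

- A. Balsubramani (2026). Instance-dependent sequential limits as an exact information ledger. arXiv:2610.42133.
- J. Bretagnolle and C. Huber (1979). Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 47.
- R. Combes, S. Magureanu and A. Proutiere (2017). Minimal exploration in structured stochastic bandits. *NeurIPS*.
- K. Dong and T. Ma (2022). Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326.
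- A. Garivier, P. Ménard and G. Stoltz (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* 44.
- T. Graves and T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
- B. Hao, T. Lattimore and C. Szepesvári (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
- J. Komiyama, J. Honda and H. Nakagawa (2015). Regret lower bound and optimal algorithm in finite stochastic partial monitoring. arXiv:1509.09011.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- T. Lattimore and C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- J. Nocedal and S. Wright (2006). *Numerical Optimization*, 2nd ed. Springer.
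- J. Ok, A. Proutiere and D. Tranos (2018). Exploration in structured reinforcement learning. *NeurIPS*.
- H. Robbins (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- M. Soare, A. Lazaric and R. Munos (2014). Best-arm identification in linear bandits. *NeurIPS*.
- A. Tirinzoni, M. Pirotta and A. Lazaric (2023). On the complexity of representation learning in contextual linear bandits. *AISTATS*. We refer to the December 2022 text, arXiv:2212.09429.
- A. Tirinzoni, M. Pirotta, M. Restelli and A. Lazaric (2020). An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A: Instance-dependent Lower Bound

### A.1 Change of Measure

**Lemma 1.** *Suppose that $\mathfrak A$ is uniformly good on $\{f^\star,g\}$ and that $\delta_p(g)<0$ for some $p=(x,a)\in\mathcal S$. Then $\liminf_T\|g-f^\star\|^2_{n_T}/\log T\ge2$.*

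*Proof.* Write $\mathbb E$ for expectation under $f^\star$, and $h_t:=(g-f^\star)(x_t,a_t)$. The likelihood ratio of $H_T$ under $g$ against $f^\star$ is $\ell=\exp\sum_{t\le T}(h_t\xi_t-h_t^2/2)$. Hence $\mathbb E\log\ell=-\frac12\|g-f^\star\|_{n_T}^2$.

Let $Z\in[0,1]$ be the fraction of rounds $t\le T$ with $\mathfrak A_t(H_{t-1},x)=\pi^\star(x)$, whether or not $x_t=x$. The context $x_t$ is independent of $H_{t-1}$. So in context $x$, the expected number of plays of arms other than $\pi^\star(x)$ under $f^\star$ is $\rho(x)T\,\mathbb E[1-Z]$, and that of $\pi^\star(x)$ under $g$ is $\rho(x)T\,\mathbb E[Z\ell]$. All these plays are sub-optimal in the respective instance. With $\gamma:=\rho(x)\min\{\min_{\mathcal S}\Delta,\,-\delta_p(g)\}>0$, we get
$$\frac{\bar R_T(f^\star)+\bar R_T(g)}{\gamma T}\ge\mathbb E[1-Z+Z\ell]\ge\mathbb E\min(1,\ell)\ge\tfrac12\big(\mathbb E\sqrt\ell\big)^2\ge\tfrac12e^{\mathbb E\log\ell}.$$
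The third inequality is Cauchy–Schwarz, using $\ell=\min(1,\ell)\max(1,\ell)$ and $\mathbb E\max(1,\ell)\le2$. The fourth is Jensen's. The left side is $o(T^{\alpha-1})$ for every $\alpha>0$, and taking logarithms gives the claim. ∎

### A.2 An Explicit Alternative

**Lemma 2.** *For all $\eta,\phi,p$, some $g\in\mathcal F_{\{\phi\}}$ satisfies $\delta_p(g)\le0$ and $\|g-f^\star\|_\eta^2=Q_\eta(\phi,p)$.*

*Proof.* The normal equations $V\hat\theta=F_\phi^\top D_\eta f^\star$ give, for every $u$,
$$\|f^\star-F_\phi(\hat\theta-u)\|_\eta^2=\|f^\star-F_\phi\hat\theta\|_\eta^2+u^\top Vu.\tag{3}$$
So it suffices to find $u$ with $z^\top u\ge z^\top\hat\theta$ and $u^\top Vu=c$. If $z^\top\hat\theta\le0$, take $u=0$. Otherwise $z\ne0$. Let $v=V^\dagger z$ if $z\in\operatorname{Im}V$, and let $v$ be the orthogonal projection of $z$ onto $\ker V$ if not. In both cases $z^\top v>0$, while $v^\top Vv$ equals $z^\top v$ in the first case and $0$ in the second. Thus $u=(z^\top\hat\theta/z^\top v)\,v$ works. ∎

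### A.3 Proof of Theorem 1

Assume $L<\infty$. The regret $\bar R_T(f^\star)$ is the cost of $n_T$, and $\Delta>0$ on $\mathcal S$. Hence, along a subsequence, $n_T/\log T$ converges on $\mathcal S$ to some $\eta$ of cost $L$. Set $\eta=0$ on the optimal pairs.

Fix $p\in\mathcal S$. A match differs from $f^\star$ only on $\mathcal S$, so Lemma 1 gives
$$\|g-f^\star\|_\eta^2\ge2\tag{4}$$
for every match $g\in\mathcal F_\Phi$ with $\delta_p(g)<0$. If $\phi$ is not tied at $p$, then (4) extends to matches $g\in\mathcal F_{\{\phi\}}$ with $\delta_p(g)=0$. Indeed, choose a match $g'\in\mathcal F_{\{\phi\}}$ with $\delta_p(g')\ne0$, apply (4) to $g+s(g'-g)$ with $s\,\delta_p(g')<0$, and let $s\to0$.

Fix $\varepsilon>0$ and put $\eta_M:=\eta+\varepsilon\mathbf 1+M\eta^\star$. For every $M$, its cost is $L+\varepsilon\sum_{q\in\mathcal S}\Delta(q)$.

**Claim.** *Let $\Psi\subseteq\Phi$ be such that $\mathcal F_\Psi$ is closed and no member of $\Psi$ is tied at $p$. Then $\inf_{\phi\in\Psi}Q_{\eta_M}(\phi,p)\ge2$ for all large $M$.*

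Suppose not. Along a sequence $M\to\infty$, Lemma 2 gives $g_M\in\mathcal F_\Psi$ with $\delta_p(g_M)\le0$ and
$$\|g_M-f^\star\|_\eta^2+\varepsilon\|g_M-f^\star\|_2^2+M\|g_M-f^\star\|_{\eta^\star}^2<2.$$
The second term keeps $g_M$ bounded, so a subsequence converges to some $g\in\mathcal F_\Psi$ with $\delta_p(g)\le0$. In particular $g\ne f^\star$. The third term forces $g$ to be a match. But then
$$\|g-f^\star\|_\eta^2\le2-\varepsilon\|g-f^\star\|_2^2<2,$$
which contradicts (4) and proves the claim.

For (i), apply the claim with $\Psi=\{\phi\}$ to each $\phi$ and $p$ that are not tied. It shows that $\eta+\varepsilon\mathbf 1$ satisfies (2). For (ii), apply it with $\Psi=\Phi$ to each of the finitely many $p$. It shows that $\eta_M$ satisfies (1) for large $M$. Letting $\varepsilon\to0$ proves both parts. ∎

**Remark 1.** TPL also mention strategies whose regret is $O(T^\alpha)$ on every instance, for one fixed $\alpha\in(0,1)$. For these, Lemma 1 holds with $2(1-\alpha)$ in place of $2$. Replacing $\eta$ by $\eta/(1-\alpha)$ then gives both bounds multiplied by $1-\alpha$.

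## Appendix B: Proofs of Propositions 1–3

We first record the converse of Lemma 2, which the lower bound did not need:
$$\|g-f^\star\|_\eta^2\ge Q_\eta(\phi,p)\qquad\text{for all }g\in\mathcal F_{\{\phi\}}\text{ with }\delta_p(g)\le0.\tag{5}$$
Write $g=F_\phi(\hat\theta-u)$. By (3), we must show $u^\top Vu\ge c$, which is clear if $c=0$. Otherwise $z=VV^\dagger z$, and Cauchy–Schwarz gives
$$0<z^\top\hat\theta\le z^\top u\le(z^\top V^\dagger z)^{1/2}(u^\top Vu)^{1/2}.$$

Below, the rewards of each pair are drawn in advance as independent i.i.d. sequences, and $\hat\mu_m(q)$ is the mean of the first $m$ rewards of pair $q$. Under $g$, a one-sided deviation of $\hat\mu_m(q)$ from $g(q)$ by at least $y\ge0$ has probability at most $e^{-my^2/2}$.

### B.1 Proof of Proposition 1

We use one published result: there is an anytime UCB strategy with expected regret $O(\log T)$ on every finite-armed bandit with unit-variance Gaussian rewards (Lattimore and Szepesvári, 2020, Theorem 8.1). Running one copy per context gives regret at most $B_g\log T$ on any reward function $g$, for some $B_g<\infty$ and all $T\ge2$.

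**The strategy.** Let $\eta$ satisfy (2) with cost at most $\mathcal C_0+\varepsilon/2$, and let $K>0$. In round $t$ with context $x$, play the first arm $a\ne\pi^\star(x)$ such that $(x,a)$ has fewer than $\eta(x,a)\log t$ samples. If there is none, play $\pi^\star(x)$.

Let $\tau$ be the first round after which some pair $q$, with $m\ge1$ samples, has
$$|\hat\mu_m(q)-f^\star(q)|>Km^{-1/3}.$$
After round $\tau$, discard the data and run UCB. Up to round $\min(\tau,T)$, each $q\in\mathcal S$ is played at most $\eta(q)\log T+1$ times.

**Case 1: the instance is $f^\star$.** A union bound gives
$$\mathbb P(\tau<\infty)\le2|\mathcal X||\mathcal A|\sum_{m\ge1}e^{-K^2m^{1/3}/2}.$$
Choose $K$ so large that $B_{f^\star}\mathbb P(\tau<\infty)\le\varepsilon/2$. Then $\bar R_T(f^\star)\le(\mathcal C_0+\varepsilon)\log T+O(1)$.

**Case 2: $\pi^\star$ is optimal for the instance $g$.** The regret is $O(\log T)$ both before and after $\tau$.

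**Case 3: $g\in\mathcal F_{\{\phi\}}$ and $\delta_p(g)<0$ for some $\phi\in\Phi$ and $p\in\mathcal S$.** Put $h:=g-f^\star$. Some allocation $w=\eta+M\eta^\star$ satisfies $\|h\|_w^2\ge2$. If $g$ is not a match, any large $M$ will do. If $g$ is a match, then $\phi$ is not tied at $p$ and $\|h\|_w^2$ does not depend on $M$, so the inequality follows from (5) and (2).

Let $t$ be large and set $m_q:=\lfloor w(q)\log t\rfloor$. By Hoeffding's inequality, except with probability $e^{-\Omega(t)}$, each context $x$ appears at least $\rho(x)t/2$ times in rounds $t+1,\dots,2t$. Suppose that this happens and that $\tau>2t$.

All but $O(\log t)$ of these appearances lead to a play of $\pi^\star(x)$, so each optimal pair $q$ collects at least $m_q$ samples. The same holds for each sub-optimal pair $(x,a)$, since $\pi^\star(x)$ is played only when the quotas in context $x$ are met. Hence every $q$ with $w(q)>0$ has passed the test at sample size $m_q$.

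The means $\hat\mu_{m_q}(q)$ are independent, and therefore
$$\mathbb P_g(\tau>2t)\le e^{-\Omega(t)}+\prod_{q:\,w(q)h(q)\ne0}\exp\Big(-\frac{m_q}{2}\big(|h(q)|-Km_q^{-1/3}\big)^2\Big).$$
The product is $t^{-\|h\|_w^2/2+o(1)}\le t^{-1+o(1)}$. Summing over $t$ gives $\mathbb E_g\min(\tau,T)=o(T^\alpha)$ for every $\alpha>0$. The regret is at most a constant times this quantity, plus $B_g\log T$. So the strategy is uniformly good. ∎

### B.2 Proof of Proposition 2

Applying (5) to $g=(1,1)$ gives $Q_\eta(\phi,p)\le\eta(p)$ for the only sub-optimal pair $p$, whatever the weight of the optimal arm. Since $\Delta(p)=1$, we have $\mathcal C\ge2$.

The class consists of the functions $(s,0)$ and $(s,s)$ with $s\in\mathbb R$. Play arm 1 in the first round. In round $t\ge2$, with $m$ samples of arm 1, play it again if and only if $\hat\mu_m+\sqrt{6\log(t)/m}\ge0$.

- On $(s,s)$, the regret is zero.
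- On $(s,0)$ with $s>0$, a union bound over $m<t$ shows that arm 2 is played in round $t$ with probability at most $t\cdot t^{-3}$. The regret is bounded. This includes $f^\star$.
- On $(s,0)$ with $s<0$, let $m\ge24\log(T)/s^2$. An $(m+1)$-th play of arm 1 by round $T$ requires $\hat\mu_m\ge s/2$, which has probability at most $e^{-ms^2/8}$. Summing over $m$ shows that the regret is $O(\log T)$. ∎

### B.3 Proof of Proposition 3

No multiple of $\phi_k$ is a match, and $\phi^\star$ is realizable, so there are no ties. The residual term of $Q_{M\eta^\star}(\phi_k,p)$ is a positive multiple of $M$, and direct computation gives $Q_{M\eta^\star}(\phi^\star,p)=2M$. Hence $\eta=0$ satisfies (2), and $\mathcal C_0=0$.

Now let $\eta$ satisfy (1). Applying (5) to $g=\phi_k$ and $p=(1,2)$ gives
$$2\le4\eta(1,2)+\eta(2,1)/k^2\qquad\text{for every }k.$$
Thus $\eta(1,2)\ge1/2$, and $\mathcal C\ge1/2$. ∎
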